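\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Sharp thresholds for horizon-uniform refinements of the maximum principle
for finite state forward-backward stochastic difference systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: In this paper, we determine how far the first order maximum
principle of Ji and Liu for fully coupled finite state forward-backward
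stochastic difference equations (FBS$\Delta$Es) can be refined uniformly in the
horizon $T$. The coefficients are smooth with bounded derivatives and the control
domain is convex. Let $\alpha$ be the monotonicity constant in the conditional
mean square norm, let $q$ be the smallest transition probability, and put
$\kappa=\arsinh\alpha$, $h=\log(1/q)$. Over this class of systems, uniform $L^p$
estimates hold if and only if $\kappa>|\frac12-\frac1p|h$, and the cost has a
uniform expansion of order $n$ along single-time perturbations if and only if
$\kappa>\frac{n-1}{2(n+1)}h$. On the infinite horizon, with square summable
solutions, the second order necessary condition for such perturbations is valid
if and only if $\kappa>h/6$. The quadratic control penalty which makes the global
maximum principle necessary and sufficient has worst-case order exactly
$\sum_{t\le T}e^{(h/2-\kappa)t}$. The positive results hold in every dimension,
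and the counterexamples are scalar with independent noise.

\medskip
\textbf{Keywords}: forward-backward stochastic difference equations; monotone
condition; maximum principle; $L^p$ estimates; second order conditions;
counterexamples

\section{Introduction}

The maximum principle describes an optimal control through an adjoint equation
and a Hamiltonian. Its local form needs only a first order expansion of the cost,
and was obtained for forward-backward systems by Peng \cite{p93}. Stronger
conclusions need more. The global principles of Peng \cite{p90} and of Hu, Ji and
Xue \cite{hjx18} rest on second order expansions and on moments of order higher
than two. The monotone condition of Hu and Peng \cite{hp95}, which is the usual
hypothesis for fully coupled equations, directly controls only second moments.
For results on higher moments in continuous time we refer to \cite{lw13},
\cite{my21} and \cite{y20}.

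We work in the discrete time, finite state framework of Cohen and Elliott
\cite{ce10}. In this framework, Ji and Liu proved the solvability of monotone
forward-backward stochastic difference equations (FBS$\Delta$Es) in \cite{jl19a}
and a maximum principle in \cite{jl19}. The latter paper perturbs the control at
one time, and obtains a mean square estimate, a first order expansion of the cost
and a variational inequality. For other discrete noises, Niu, Moon and Meng
\cite{nmm25} proved necessary and sufficient conditions under a generalized
monotone condition, and Ma, Li and Meng \cite{mlm25} studied solvability on the
infinite horizon. Chen and Zhang \cite{cz26} proved an infinite horizon maximum
principle for large discount rates, with a verification theorem under convexity.
These works rely on mean square estimates and first order variations. Mean square
estimates which are uniform in the horizon were obtained by Shin, Na and Anitescu
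\cite{sna22} for linear-quadratic problems on scenario trees.

We ask how far the three conclusions of \cite{jl19} can be improved when the
coefficients are smooth with bounded derivatives. For a fixed horizon $T$ the
problem is finite dimensional, so all moments and all expansions exist. However,
the proof of the mean square estimate in \cite{jl19} gives a constant independent
of $T$, and the question is which refinements share this property. The answer
depends on two numbers: the monotonicity constant $\alpha$, measured in the norm
(\ref{norm}), and the smallest transition probability $q$. Put
$\kappa=\arsinh\alpha$ and $h=\log(1/q)$. Each of the following properties holds
for all systems satisfying the assumptions of Section 2 if and only if the
inequality beside it holds.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{8.3cm}ll}
\hline
$L^p$ estimate of the state, uniformly in $T$ & $\kappa>|\frac12-\frac1p|h$ & Theorem \ref{th-lp}\\
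Expansion of the cost to order $n$ along single-time perturbations, uniformly in $T$ & $\kappa>\frac{n-1}{2(n+1)}h$ & Theorem \ref{th-exp}\\
Second order necessary condition for such perturbations when $T=\infty$ & $\kappa>h/6$ & Theorem \ref{th-inf}\\
Global maximum principle under a sufficiently large quadratic control penalty independent of $T$ & $\kappa>h/2$ & Theorem \ref{th-global}\\
\hline
\end{tabular}
\end{center}

\noindent Thus the exponent $p=2$ and the order $n=1$ used in \cite{jl19} are the
only ones which are available uniformly for every $\alpha>0$. For a fair coin,
the last two thresholds are $\alpha=\frac12(2^{1/6}-2^{-1/6})$ and
$\alpha=2^{-3/2}$. We know of no earlier sharp threshold for these properties of
FBS$\Delta$Es.

Two techniques are used. The first is a weighted form of the product rule of
\cite{jl19}. If the logarithm of a random weight changes by $a$ along an edge of
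the scenario tree, the monotonicity constant decreases by at most $\sinh a$.
Perturbations therefore decay along the tree at rate $\kappa$, whatever the
Lipschitz constant is, while the mass of spheres in the tree grows at rate at
most $h$. Exponential weights of this kind go back to Combes and Thomas
\cite{ct73}. The role of volume growth in $L^p$ bounds is known from spectral
theory (see \cite{s93}, \cite{bhk13}), and our choice of the weight follows the
extrapolation idea of Rubio de Francia \cite{r84}.

The second is a scalar system which has the slowest possible decay and sends the
whole perturbation along the least likely branch. On that branch it behaves like
a deterministic problem with discount factor $q$. For deterministic discounted
programs, Araujo \cite{a91} and Santos \cite{sa93} showed that smooth data can
produce a policy function of limited smoothness. The mechanism in our Section 4
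is of the same kind, namely the finite smoothness of invariant manifolds
\cite{hps77}. It is also classical that the global maximum principle in discrete
time needs an additional hypothesis such as convexity (see \cite{h66}). Our
contribution is to locate these failures exactly, by examples which match the
general estimates.

Section 2 formulates the problem. Section 3 treats moments and introduces the
scalar system. Higher order expansions are studied in Section 4, and the global
maximum principle in Section 5.

\section{Preliminaries and model formulation}

Let $W$ be a process with values in the standard basis $\{e_1,\dots,e_d\}$ of
$\R^d$, where $d\ge2$ and $W_0$ is deterministic. Let $\{\mathcal F_t\}$ be its
filtration, $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $M_{t+1}=W_{t+1}-\E_tW_{t+1}$.

\begin{assumption}\label{as-noise}
There is $q>0$ such that $P(W_{t+1}=e_i\,|\,\mathcal F_t)\ge q$ for all $t$ and $i$.
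\end{assumption}

In particular $q\le\frac12$. The atoms of $\mathcal F_t$, $0\le t\le T$, are
called the nodes at time $t$. Joining each node to the nodes at the next time
which it contains, we obtain a tree with graph distance $\dist$. An adapted
process is a function on this tree. We give the node $\nu$ the mass
$\mu(\nu)=P(\nu)$, so that $\int F\,d\mu=\E\sum_{t=0}^TF_t$, and we write
$\|\cdot\|_p$ for the norm of $L^p(\mu)$.

The controlled system is
\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,\lambda_t,u_t)+\sigma(t,\lambda_t,u_t)M_{t+1},\\
\Delta Y_t&=&-f(t+1,\lambda_{t+1},u_{t+1})+Z_tM_{t+1},\\
X_0&=&0,\qquad Y_T\ =\ 0,
\end{array}\right.
\end{equation}
where $\Delta X_t=X_{t+1}-X_t$, $\lambda_t=(X_t,Y_t,Z_t)$, $X_t,Y_t\in\R^m$, and
the coefficients are adapted. Other boundary values can be absorbed in the
coefficients at times $0$ and $T$. A control is admissible if it is adapted and
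$u_t\in U_t$, where the $U_t$ are nonempty convex subsets of a Euclidean space.
The cost to be minimized is
\[
J(u)=\E\sum_{t=0}^Tl(t,\lambda_t,u_t).
\]

As in \cite{ce10}, two values of $Z_t$, or of $\sigma$, are identified when their
products with $M_{t+1}$ agree. The formula
\[
V_{t+1}=Y_t+Z_tM_{t+1}
\]
then identifies the pairs $(Y_t,Z_t)$ with the $\mathcal F_{t+1}$-measurable
random vectors. We write $\lambda_t=(X_t,V_{t+1})$ and use at each node the
Euclidean norm
\begin{equation}\label{norm}
|\lambda_t|^2=|X_t|^2+\E_t|V_{t+1}|^2=|X_t|^2+|Y_t|^2+\E_t|Z_tM_{t+1}|^2
\end{equation}
and its inner product. Set
\[
A(t,\lambda,u)=(-f,\ b+\sigma M_{t+1})(t,\lambda,u),\qquad
(S\lambda)_t=(\E_tV_{t+1}-V_t,\ X_{t+1}-X_t),
\]
with $X_0=V_{T+1}=0$. In $\lambda$, $A$ and $S\lambda$, the first component is
omitted at $t=0$ and the second at $t=T$. Then (\ref{state}) reads
$S\lambda=A(\lambda,u)$.

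\begin{assumption}\label{as-coef}
At every node, $A$ and $l$ are smooth in $(\lambda,u)$. For $u\in U_t$, their
derivatives of order $j\ge1$ are bounded by a constant $L_j$, and
\[
\langle A(t,\lambda,u)-A(t,\lambda',u),\lambda-\lambda'\rangle\le-\alpha|\lambda-\lambda'|^2
\]
for all $\lambda,\lambda'$, where $\alpha>0$.
\end{assumption}

\begin{remark}
In \cite{jl19}, the fully coupled system is scalar and its norm is
$|x|+|y|+|z\widetilde I|$, where $z\widetilde I=(z_i-z_d)_{i<d}$. Since
$q^2|z\widetilde I|^2\le\E_t|zM_{t+1}|^2\le|z\widetilde I|^2$, the monotone
condition there implies ours with the same $\alpha$, and ours implies theirs with
$q^2\alpha/3$. In particular, all our finite horizon examples satisfy the
hypotheses of \cite{jl19}.
\end{remark}

Assumptions \ref{as-noise} and \ref{as-coef} are in force throughout, and $T$ is
finite unless stated otherwise. For $T=\infty$ we replace $Y_T=0$ by
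$\|\lambda\|_2<\infty$, require $\|u\|_2<\infty$ for admissible controls, and add
the following condition. It ensures that $A$ and $l_\lambda$ belong to $L^2(\mu)$
along such processes, and that $J$ converges absolutely. Here and below, $D$
denotes the derivative in $(\lambda,u)$.

\begin{assumption}\label{as-inf}
If $T=\infty$, then $0\in U_t$, the processes $A(\cdot,0,0)$ and $Dl(\cdot,0,0)$
belong to $L^2(\mu)$, and $l(\cdot,0,0)\in L^1(\mu)$.
\end{assumption}

The product rule of \cite{jl19} takes the form
\begin{equation}\label{product}
\langle (S\lambda)_t,\lambda_t\rangle=\E_t\langle X_{t+1},V_{t+1}\rangle-\langle X_t,V_t\rangle,
\end{equation}
where the last term is zero at $t=0$. Hence $S$ is a bounded skew-adjoint
operator on $L^2(\mu)$. The map $\lambda\mapsto S\lambda-A(\lambda,u)$ is
Lipschitz and strongly monotone on this Hilbert space, so it has a unique zero
$\lambda^u$, also when $T=\infty$.

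Let $\bar u$ and $\bar u+v$ be admissible, $\bar\lambda=\lambda^{\bar u}$, and
$u^\eps=\bar u+\eps v$ for $0\le\eps\le1$. We call $v$ a \emph{single-time
perturbation} if $v_t=0$ except at one time $s$. The Hamiltonian is
\[
H(t,\lambda,u,\pi)=\langle A(t,\lambda,u),\pi\rangle-l(t,\lambda,u).
\]
With derivatives evaluated at $(\bar\lambda,\bar u)$, the variational and adjoint
equations are
\begin{equation}\label{adjoint}
(S-A_\lambda)\xi=A_uv,\qquad (-S-A_\lambda^*)\pi=-l_\lambda .
\end{equation}
Both are uniquely solvable in $L^2(\mu)$ by monotonicity. The process $\pi$ is
the adjoint triple of \cite{jl19}, with its terminal value moved into the
generator. Define the first and second variations by
\begin{equation}\label{variations}
\delta J=-\int\langle H_u,v\rangle\,d\mu,\qquad
\delta^2J=-\int D^2H[(\xi,v),(\xi,v)]\,d\mu .
\end{equation}
For finite $T$, the map $\eps\mapsto\lambda^{u^\eps}$ is smooth by the implicit
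function theorem. Moreover $S\pi=-H_\lambda$, and for every admissible $u$,
\begin{equation}\label{lagrange}
J(u)=-\int\big[\langle\lambda^u,S\pi\rangle+H(\lambda^u,u,\pi)\big]\,d\mu .
\end{equation}
Differentiating, we see that $\delta J$ and $\delta^2J$ are the first two
derivatives of $J(u^\eps)$ at $\eps=0$. The maximum principle of \cite{jl19}
states that an optimal $\bar u$ satisfies, at every node,
\begin{equation}\label{vi}
\langle H_u(t,\bar\lambda_t,\bar u_t,\pi_t),u-\bar u_t\rangle\le0\quad\text{for all }u\in U_t .
\end{equation}

We use the notation
\[
\kappa=\arsinh\alpha,\quad h=\log\frac1q,\quad \theta=e^{-\kappa},\quad
r=\frac{\theta}{\sqrt q}=e^{h/2-\kappa},\quad R_T=\sum_{t=0}^Tr^t .
\]
The letter $C$ denotes constants which depend only on $\alpha$, $q$, finitely
many $L_j$ and the exponents in the statement. They never depend on $T$ or $s$.
In all our examples, the $L_j$ depend only on $\alpha$ and $q$.

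\section{Moment estimates for the fully coupled FBS$\Delta$E system}

Consider, with either sign, the linear equation
\begin{equation}\label{linear}
(\pm S-K)\lambda=\Phi ,
\end{equation}
where $K$ is at each node a linear map with
$\langle K\lambda,\lambda\rangle\le-\alpha|\lambda|^2$. Both equations in
(\ref{adjoint}) have this form. For a real function $\phi$ on the tree, let
$|\nabla\phi|(\nu)$ be the maximum of $|\phi(\nu)-\phi(\nu')|$ over the neighbours
$\nu'$ of $\nu$.

\begin{lemma}\label{le-energy}
For every $\phi$, the solution of (\ref{linear}) satisfies
\[
\int(\alpha-\sinh|\nabla\phi|)\,e^{2\phi}|\lambda|^2\,d\mu\le\int e^{2\phi}|\Phi|\,|\lambda|\,d\mu .
\]
\end{lemma}

\begin{proof}
By (\ref{product}),
\[
\int e^{2\phi}\langle S\lambda,\lambda\rangle\,d\mu
=\E\sum_{t=1}^T\big(e^{2\phi_{t-1}}-e^{2\phi_t}\big)\langle X_t,V_t\rangle .
\]
The absolute value of the summand is at most
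\[
2\sinh|\phi_t-\phi_{t-1}|\;e^{\phi_t}|X_t|\;e^{\phi_{t-1}}|V_t|
\le\sinh(|\nabla\phi|_t)\,e^{2\phi_t}|X_t|^2+\sinh(|\nabla\phi|_{t-1})\,e^{2\phi_{t-1}}|V_t|^2 .
\]
Since $X_t$ is a component of $\lambda_t$ and $V_t$ is a component of
$\lambda_{t-1}$, the expected sum of these bounds is
$\int\sinh|\nabla\phi|\,e^{2\phi}|\lambda|^2d\mu$. It remains to take the inner
product of (\ref{linear}) with $e^{2\phi}\lambda$.
\end{proof}

Let $B_n(\nu)$ be the set of nodes at distance $n$ from $\nu$. Such a node is
reached by $j\le\min(n,T)$ steps towards the root followed by $n-j$ steps away
from it. For fixed $j$, these nodes are disjoint subsets of the $j$-th ancestor
of $\nu$, whose mass is at most $q^{-j}\mu(\nu)$. Therefore
\begin{equation}\label{volume}
\mu(B_n(\nu))\le2q^{-\min(n,T)}\mu(\nu).
\end{equation}

\begin{lemma}\label{le-lp}
Let $\lambda$ solve (\ref{linear}).

(i) If $1\le p<\infty$, $|\nabla\psi|\le\eta$ and
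$\eta+|\frac12-\frac1p|h<\kappa$, then
$\|e^\psi\lambda\|_p\le C\|e^\psi\Phi\|_p$, where $C$ depends only on
$\alpha,q,p,\eta$.

(ii) For every $\alpha>0$, we have $\|\lambda\|_\infty\le CR_T\|\Phi\|_\infty$,
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
(i) We may assume $\Phi\ne0$. Choose $h'>h$ with
$\eta+|\frac12-\frac1p|h'<\kappa$. For a nonzero function $F\ge0$ set
\[
F^\sharp(\nu)=\max_{\nu'}e^{-h'\dist(\nu,\nu')}F(\nu').
\]
Then $F\le F^\sharp$ and $|\nabla\log F^\sharp|\le h'$. Bounding the maximum by
the sum and using (\ref{volume}), we get $\|F^\sharp\|_1\le C\|F\|_1$. Write
$\widetilde\lambda=e^\psi\lambda$ and $\widetilde\Phi=e^\psi\Phi$. Lemma
\ref{le-energy} with $\phi=\psi+(\frac12-\frac1p)\log F^\sharp$ and the
Cauchy--Schwarz inequality give
\begin{equation}\label{weighted}
\int(F^\sharp)^{1-2/p}|\widetilde\lambda|^2\,d\mu\le C\int(F^\sharp)^{1-2/p}|\widetilde\Phi|^2\,d\mu .
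\end{equation}

When $p\ge2$, take $F=|\widetilde\lambda|^p$. The left side of (\ref{weighted})
is at least $\|\widetilde\lambda\|_p^p$. By H\"older's inequality, the right side
is at most $C\|\widetilde\lambda\|_p^{p-2}\|\widetilde\Phi\|_p^2$, and the claim
follows.

When $p<2$, take $F=|\widetilde\Phi|^p$. The right side of (\ref{weighted}) is at
most $C\|\widetilde\Phi\|_p^p$, so H\"older's inequality gives
\[
\|\widetilde\lambda\|_p\le\|(F^\sharp)^{1/2-1/p}\widetilde\lambda\|_2\,\|F^\sharp\|_1^{1/p-1/2}
\le C\|\widetilde\Phi\|_p^{p/2}\|\widetilde\Phi\|_p^{1-p/2}.
\]

(ii) Fix $\nu$ and write $B_n=B_n(\nu)$. Let $\lambda^n$ solve (\ref{linear})
with right side $\Phi\mathbf 1_{B_n}$. We claim that
\begin{equation}\label{offdiag}
\mu(\nu)^{1/2}|\lambda^n(\nu)|\le\alpha^{-1}\theta^{n-2}\|\Phi\mathbf 1_{B_n}\|_2 .
\end{equation}
For $n\le2$, this follows from Lemma \ref{le-energy} with $\phi=0$. For $n\ge3$,
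take
\[
\phi=-\kappa\min\{\max\{\dist(\nu,\cdot),1\},n-1\}.
\]
Then $\sinh|\nabla\phi|\le\alpha$ everywhere, and $|\nabla\phi|=0$ on
$\{\nu\}\cup B_n$. Lemma \ref{le-energy} yields
$\alpha\|e^\phi\lambda^n\mathbf 1_{\{\nu\}\cup B_n}\|_2\le\|e^\phi\Phi\mathbf 1_{B_n}\|_2$,
which implies (\ref{offdiag}). Summing over $n$ and using (\ref{volume}), we
obtain
\[
|\lambda(\nu)|\le C\|\Phi\|_\infty\sum_{n\ge0}\theta^nq^{-\min(n,T)/2}
\le\frac{CR_T}{1-\theta}\|\Phi\|_\infty ,
\]
as required.
\end{proof}

We now introduce the \emph{model system}, on which all our examples are built.
Let $m=1$, and let $W_1,W_2,\dots$ be independent with any common law whose
smallest atom is $P(W_t=e_1)=q$. Put
\[
I_t=\mathbf 1_{\{W_t=e_1\}},\qquad\chi_t=q^{-1/2}I_t,\qquad c=\cosh\kappa,\qquad\tau=\alpha\theta/c .
\]
We have $\E\chi_t=\sqrt q$, $\E\chi_t^2=1$ and
\begin{equation}\label{identities}
c\pm\alpha=e^{\pm\kappa},\qquad1+\alpha e^\kappa=ce^\kappa,\qquad qr^2=\theta^2,\qquad
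\frac{\tau}{1-\theta^2}=\frac1{2c}\le\frac12 .
\end{equation}
The system has two scalar inputs, $w_t=w_t(u)$ and $g_t=g_t(x,u)$. With
$V=y+zM_{t+1}$, its coefficients are defined by
\begin{equation}\label{model}
\left\{
\begin{array}{rcll}
b+\sigma M_{t+1}&=&(c\chi_{t+1}-1)x-\alpha V+ce^\kappa w_t,&0\le t<T,\\
f&=&\alpha x+\E_t[(c\chi_{t+1}-1)V]+g_t-\sqrt q\,ce^\kappa w_t,&1\le t<T,\\
f&=&e^\kappa x+g_T,&t=T.
\end{array}\right.
\end{equation}
Since $\chi_{t+1}=\sqrt q+q^{-1/2}e_1^*M_{t+1}$, these coefficients are
deterministic when the inputs are. If $T=\infty$, the last line is omitted.

\begin{lemma}\label{le-model}
Suppose that $\partial_xg_t\ge0$ for $t<T$ and $\partial_xg_T\ge-1$. Then
(\ref{model}) satisfies the monotone condition with constant $\alpha$. In terms
of $G_t=V_t-e^\kappa X_t$, the state equation is
\begin{equation}\label{triangular}
\left\{
\begin{array}{rcll}
X_{t+1}&=&rI_{t+1}X_t-\tau G_{t+1}+w_t,\qquad&X_0=0,\\
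G_t&=&r\E_t[I_{t+1}G_{t+1}]+g_t,&G_T=g_T .
\end{array}\right.
\end{equation}
For $T=\infty$ the same holds without the conditions at time $T$.
\end{lemma}

\begin{proof}
With zero inputs and $t<T$, the cross terms cancel and
$\langle A,\lambda\rangle=-\alpha|\lambda|^2$. At time $T$ we use
$e^\kappa-1\ge\alpha$. This proves the first assertion.

The forward equation is $X_{t+1}=c\chi_{t+1}X_t-\alpha V_{t+1}+ce^\kappa w_t$.
Substituting $V_{t+1}=G_{t+1}+e^\kappa X_{t+1}$ and dividing by $ce^\kappa$ gives
the first line of (\ref{triangular}). Consequently
\[
V_{t+1}=\chi_{t+1}X_t+(\theta/c)G_{t+1}+e^\kappa w_t .
\]
The backward equation
$V_t=\alpha X_t+c\E_t[\chi_{t+1}V_{t+1}]+g_t-\sqrt q\,ce^\kappa w_t$ thus becomes
$V_t=(\alpha+c)X_t+\theta\E_t[\chi_{t+1}G_{t+1}]+g_t$, which is the second line.
\end{proof}

For adapted processes on $\{1,\dots,T\}$ define
\[
(\Gamma F)_t=\sum_{j=1}^tr^{t-j}I_{j+1}\cdots I_tF_j,\qquad k=\Gamma\mathbf 1 .
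\]
Then $k_t\ge1$ and $\max k_t=R_{t-1}$. With $\Gamma^*$ the adjoint in $L^2(\mu)$,
equation (\ref{triangular}) gives
\begin{equation}\label{gamma}
G=\Gamma^*g,\qquad\E\sum_{t=1}^TG_t=\E\sum_{t=1}^Tk_tg_t,\qquad
\text{and}\quad X=-\tau\Gamma G\ \text{ if }w=0 .
\end{equation}

\begin{theorem}\label{th-lp}
Let $1\le p\le\infty$. If $\kappa>|\frac12-\frac1p|h$, then all admissible
controls $u,u'$ satisfy
\begin{equation}\label{lp}
\|\lambda^u-\lambda^{u'}\|_p\le C\|u-u'\|_p .
\end{equation}
If $\kappa\le|\frac12-\frac1p|h$, then (\ref{lp}) holds with no constant
independent of $T$ for the linear model system with $w_t=0$, $g_t=u_t$ and
$U_t=\R$.
\end{theorem}

\begin{proof}
The difference $\lambda^u-\lambda^{u'}$ solves (\ref{linear}) with
\[
K=\int_0^1A_\lambda\big(\lambda^{u'}+a(\lambda^u-\lambda^{u'}),u\big)\,da,\qquad
\Phi=A(\lambda^{u'},u)-A(\lambda^{u'},u').
\]
So (\ref{lp}) follows from Lemma \ref{le-lp}. For $p=\infty$ we use that $R_T$ is
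bounded when $\kappa>h/2$.

Now let $\kappa\le|\frac12-\frac1p|h$, so that $p\ne2$, and take $u'=0$. When
$2<p<\infty$, the hypothesis says that $qr^p\ge1$. Let $u_1=1$ and $u_t=0$
otherwise. By (\ref{gamma}), $\E|X_t|^p=\tau^p(qr^p)^{t-1}$, so
$\|X\|_p^p\ge\tau^pT$ while $\|u\|_p=1$. When $p=\infty$, we have $r\ge1$. For
$u\equiv1$ we get $G\ge1$ and $\|X\|_\infty\ge\tau R_{T-1}\ge\tau T$. When $p<2$,
the map $u\mapsto X=-\tau\Gamma\Gamma^*u$ is self-adjoint. Its norm on $L^p(\mu)$
therefore equals its norm for the conjugate exponent, which is unbounded in $T$.
\end{proof}

\section{Higher order expansions for the fully coupled FBS$\Delta$E system}

Define the critical order by
\[
\gamma_*=\frac{h+2\kappa}{h-2\kappa}\quad\text{if }\kappa<\frac h2,\qquad
\gamma_*=\infty\quad\text{otherwise}.
\]
For $\gamma\ge1$, the inequality $\gamma<\gamma_*$ is equivalent to
$\kappa>\frac{\gamma-1}{2(\gamma+1)}h$. In particular $\gamma_*>1$. In this
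section $v$ is a single-time perturbation at time $s$, and
$\mathcal J(\eps)=J(\bar u+\eps v)$.

\begin{lemma}\label{le-holder}
Let $\gamma=n+\beta<\gamma_*$, where $n\ge1$ is an integer and $0<\beta\le1$.
Then, for $1\le i\le n$ and $\eps,\eps'\in[0,1]$,
\[
|\mathcal J^{(i)}(\eps)|\le C\|v\|_{\gamma+1}^i,\qquad
|\mathcal J^{(n)}(\eps)-\mathcal J^{(n)}(\eps')|\le C\|v\|_{\gamma+1}^\gamma|\eps-\eps'|^\beta .
\]
\end{lemma}

\begin{proof}
Put $p=\gamma+1$. The length of the parameter interval will not be used, so by
rescaling $\eps$ we may assume $\|v\|_p=1$. Choose $\eta>0$ with
$\gamma\eta+\frac{\gamma-1}{2(\gamma+1)}h<\kappa$, and set
\[
[F]_a=\big\|e^{a\eta|t-s|}F\big\|_{p/a},\qquad0<a\le\gamma .
\]
H\"older's inequality gives $[FF']_{a+a'}\le[F]_a[F']_{a'}$, and
$[\,|F|^\beta]_\beta=[F]_1^\beta$. For $1\le a\le\gamma$ we have
$|\frac12-\frac ap|\le\frac{\gamma-1}{2(\gamma+1)}$. Hence Lemma \ref{le-lp}(i)
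shows that solutions of (\ref{linear}) satisfy
\begin{equation}\label{scale}
[\lambda]_a\le C[\Phi]_a,\qquad1\le a\le\gamma .
\end{equation}
In the same range, $\E|F_t|\le e^{-\eta|t-s|}[F]_a$, so $\|F\|_1\le C[F]_a$.

Let $\Theta=(\lambda^{u^\eps},u^\eps)$, and denote derivatives in $\eps$ by
superscripts. Differentiating the state equation gives
\[
(S-A_\lambda(\Theta))\lambda^{(i)}=\Phi_i .
\]
Here $\Phi_1=A_u(\Theta)v$, and for $i\ge2$, $\Phi_i$ is a fixed linear
combination of the terms
\begin{equation}\label{faa}
D^jA(\Theta)[\Theta^{(i_1)},\dots,\Theta^{(i_j)}],\qquad j\ge2,\quad
i_1,\dots,i_j\ge1,\quad i_1+\dots+i_j=i .
\end{equation}
These involve only derivatives of $\Theta$ of order less than $i$. By
(\ref{scale}) and induction,
\[
[\Theta^{(i)}]_i\le C,\qquad1\le i\le n .
\]

Let a hat denote the value at $\eps$ minus the value at $\eps'$. Integrating the
case $i=1$ gives $[\widehat\Theta]_1\le C|\eps-\eps'|$. For $1\le j\le n$ we have
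$|\widehat{D^jA}|\le C\min(1,|\widehat\Theta|)\le C|\widehat\Theta|^\beta$, so
\[
[\widehat{D^jA}]_\beta\le C|\eps-\eps'|^\beta ,
\]
and the same holds for $l$. Furthermore,
\[
\big(S-A_\lambda(\Theta(\eps))\big)\widehat{\lambda^{(i)}}=\widehat{\Phi_i}+\widehat{A_\lambda}\,\lambda^{(i)}(\eps').
\]
Expand $\widehat{\Phi_i}$ by changing one factor at a time. Since
$i+\beta\le\gamma$, a second induction using (\ref{scale}) yields
\[
[\widehat{\Theta^{(i)}}]_{i+\beta}\le C|\eps-\eps'|^\beta,\qquad1\le i\le n .
\]
Finally, $\mathcal J^{(i)}=\int\Psi_i\,d\mu$, where $\Psi_i$ is a combination of
terms (\ref{faa}) with $l$ in place of $A$ and $j\ge1$. The preceding bounds give
$[\Psi_i]_i\le C$ and $[\widehat{\Psi_n}]_\gamma\le C|\eps-\eps'|^\beta$. The
lemma follows from $\|F\|_1\le C[F]_a$.
\end{proof}

For the converse, suppose that $\kappa<h/2$. Then $r>1$ and $qr=r^{-\gamma_*}$.
Fix a smooth nondecreasing function $\rho$ with $\rho=0$ on $(-\infty,1]$ and
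$\rho=1$ on $[2,\infty)$. Consider the model system and the cost given by
\begin{equation}\label{example1}
\begin{gathered}
U_0=[0,1],\quad w_0=u_0;\qquad U_t=\{0\},\quad w_t=0,\quad g_t=\rho(x)\quad(t\ge1);\\
J^0=\tau^{-1}\E[u_0-X_1].
\end{gathered}
\end{equation}
Assumptions \ref{as-coef} and \ref{as-inf} hold. We write $J^0_T(\eps)$ for the
cost of $u_0=\eps$ on the horizon $T\le\infty$.

\begin{lemma}\label{le-example1}
Let $0\le\eps\le1$, and read $r^{1-T}$ as $0$ if $T=\infty$. Then
$0\le J^0_T(\eps)\le\eps^{\gamma_*}/(1-qr)$, and
\[
J^0_T(\eps)=0\quad\text{if }\eps\le r^{1-T},\qquad
J^0_T(\eps)\ge\Big(\frac{\eps}{3r}\Big)^{\gamma_*}\quad\text{if }\eps\ge3r^{1-T}.
\]
\end{lemma}

\begin{proof}
For $\eps=0$ the solution is zero, so let $\eps>0$. By (\ref{triangular}),
$J_T^0=\E G_1$. Fix a node at time $1$ and follow the branch
$W_2=W_3=\dots=e_1$. For $0\le i<T$, let $x_i$ and $\zeta_i$ be the values of
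$X_{i+1}$ and $G_{i+1}$ on this branch. Iterating (\ref{triangular}) gives
\begin{equation}\label{branch}
x_n=r^n\eps-\tau\sum_{i=0}^nr^{n-i}\zeta_i,\qquad
\zeta_i=\sum_{i\le j<T}(qr)^{j-i}\rho(x_j).
\end{equation}
When $T=\infty$, no boundary term appears in the second formula. Indeed,
$G\in L^2(\mu)$ implies that $q^{j/2}\zeta_j$ is bounded, so
$(qr)^j\zeta_j=\theta^jq^{j/2}\zeta_j\to0$.

From (\ref{branch}) we get $0\le\zeta_i\le(qr)^{-i}\zeta_0$. Together with
(\ref{identities}), this gives
\begin{equation}\label{sandwich}
r^n\eps-(qr)^{-n}\zeta_0\le x_n\le r^n\eps .
\end{equation}
Thus only the indices $j<T$ with $r^j\eps>1$ contribute to $\zeta_0$. For them
$(qr)^j<\eps^{\gamma_*}$, and there are none if $\eps\le r^{1-T}$. This proves the
upper bound and the vanishing.

Let $\eps\ge3r^{1-T}$, and let $n$ be the least integer with $r^n\eps\ge3$. Then
$n<T$ and $r^n<3r/\eps$. If $\zeta_0<(qr)^n$, then $x_n>2$ by (\ref{sandwich}),
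and (\ref{branch}) gives $\zeta_0\ge(qr)^n\rho(x_n)=(qr)^n$, a contradiction.
Hence $\zeta_0\ge r^{-n\gamma_*}\ge(\eps/3r)^{\gamma_*}$ at every node at time
$1$.
\end{proof}

\begin{theorem}\label{th-exp}
Let $n\ge1$ be an integer.

(i) If $\kappa>\frac{n-1}{2(n+1)}h$, that is, if $n<\gamma_*$, then for every
$\gamma\in(n,n+1]$ with $\gamma<\gamma_*$ and every single-time perturbation $v$,
\begin{equation}\label{taylor}
\Big|J(\bar u+\eps v)-\sum_{i=0}^n\frac{\mathcal J^{(i)}(0)}{i!}\eps^i\Big|\le C\eps^\gamma\|v\|_{\gamma+1}^\gamma .
\end{equation}

(ii) If $\gamma_*<\infty$, consider (\ref{example1}) with $\bar u=0$ and $v_0=1$.
The supremum over finite $T$ of the left side of (\ref{taylor}) is at least
$(\eps/3r)^{\gamma_*}$. Hence (\ref{taylor}) fails for every $\gamma>\gamma_*$.
If $\kappa\le\frac{n-1}{2(n+1)}h$, the remainder is not $o(\eps^n)$ uniformly in
$T$.
\end{theorem}

\begin{proof}
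Part (i) follows from Lemma \ref{le-holder} and Taylor's formula. For finite $T$,
the function $J^0_T$ vanishes near $0$, so all its Taylor coefficients are zero.
Part (ii) now follows from the lower bound in Lemma \ref{le-example1}, with $T$
large.
\end{proof}

On the infinite horizon, this loss of uniformity becomes the failure of an
optimality condition for one fixed problem.

\begin{theorem}\label{th-inf}
Let $T=\infty$, and let Assumption \ref{as-inf} hold.

(i) For every $\alpha>0$, an optimal control satisfies (\ref{vi}).

(ii) Let $\kappa>h/6$, let $\bar u$ be optimal, and let $v$ be a single-time
perturbation with $\delta J=0$. Then the integral defining $\delta^2J$ converges
absolutely and $\delta^2J\ge0$.

(iii) Let $\kappa\le h/6$. Consider the system (\ref{example1}) with the cost
$J=J^0-c_0u_0^2$, where $c_0=1/(18r^2)$. Then $\bar u=0$ is the unique optimal
control, but the perturbation $v_0=1$ has $\delta J=0$ and $\delta^2J=-2c_0<0$.
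\end{theorem}

\begin{proof}
We approximate by finite horizons $n>s$. Let $\Pi_n$ be the orthogonal projection
of $L^2(\mu)$ onto the processes with $X_t=V_t=0$ for $t>n$, and write
$Q(\lambda)=S\lambda-A(\lambda,u)$. Consider the problem on the horizon $n$ with
terminal coefficients $f(n,x,0,0,u)$ and $l(n,x,0,0,u)$, and denote its cost by
$J_n$. It satisfies Assumption \ref{as-coef} with the same constants. Its
solution $\lambda^n$, extended by zero, is characterized by
$\lambda^n=\Pi_n\lambda^n$ and $\Pi_nQ(\lambda^n)=0$. By monotonicity,
\[
\alpha\|\lambda^n-\Pi_n\lambda^u\|_2\le\|Q(\Pi_n\lambda^u)\|_2\longrightarrow0 .
\]
So $\lambda^n\to\lambda^u$ in $L^2(\mu)$. Since $l_\lambda\in L^2(\mu)$ and $D^2l$
is bounded, $J_n(u)\to J(u)$.

For $u=\bar u$, the coefficients $A_\lambda(\lambda^n,\bar u)$ converge boundedly
at every node, and the right sides of (\ref{adjoint}) converge in $L^2(\mu)$. The
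same monotonicity argument therefore gives $\xi^n\to\xi$ and $\pi^n\to\pi$ in
$L^2(\mu)$. In particular $\delta J_n\to\delta J$. Passing to the limit in the
first order case of (\ref{taylor}), we obtain
\begin{equation}\label{first}
J(u^\eps)=J(\bar u)+\eps\,\delta J+o(\eps).
\end{equation}
Taking $v$ supported on a single node proves (i).

Now let $\kappa>h/6$ and $0<\eta<\kappa-h/6$. Apply Lemma \ref{le-lp}(i) with
$p=3$ to $\xi^n$ with $\psi=\eta|\cdot-s|$, and to $\pi^n$ with
$\psi=-\eta|\cdot-t|$. Since $l_\lambda$ is bounded, we get
\[
(\E|\xi^n_t|^3)^{1/3}\le Ce^{-\eta|t-s|}\|v\|_3,\qquad(\E|\pi^n_t|^3)^{1/3}\le C .
\]
As $|D^2H|\le L_2(1+|\pi|)$, H\"older's inequality bounds the expected absolute
value of the integrand of $\delta^2J_n$ at time $t$ by
$Ce^{-2\eta|t-s|}\|v\|_3^2$. The integrand converges at every node. By dominated
convergence, $\delta^2J$ converges absolutely and $\delta^2J_n\to\delta^2J$. The
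second order case of (\ref{taylor}) now gives
\[
J(u^\eps)=J(\bar u)+\eps\,\delta J+\tfrac12\eps^2\delta^2J+o(\eps^2),
\]
which proves (ii).

In (iii) we have $1<\gamma_*\le2$. By Lemma \ref{le-example1},
\[
c_0\eps^2=(\eps/3r)^2-c_0\eps^2\le J(u^\eps)\le\eps^{\gamma_*}/(1-qr).
\]
So $\bar u=0$ is the unique optimal control, and $\delta J=0$ by (\ref{first}).
The optimal state is $\bar\lambda=0$, and $\rho$ vanishes near $0$. Hence the only
nonzero second derivative in (\ref{variations}) comes from $-c_0u_0^2$, and
$\delta^2J=-2c_0$.
\end{proof}

\section{Global maximum principle for the fully coupled FBS$\Delta$E system}

Let $T$ be finite again. For $N>0$, consider the penalized cost and its
Hamiltonian,
\[
J_N(u)=J(u)+\frac N2\,\E\sum_{t=0}^T|u_t|^2,\qquad H_N=H-\frac N2|u|^2 .
\]
The penalty does not change the adjoint equation. We say that $\bar u$ satisfies
the \emph{global maximum principle} if, at every node,
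\begin{equation}\label{global}
H_N(t,\bar\lambda_t,\bar u_t,\pi_t)=\max_{u\in U_t}H_N(t,\bar\lambda_t,u,\pi_t).
\end{equation}
No convexity is imposed on $A$ or $l$. We determine how large $N$ must be for
(\ref{global}) to characterize the optimal control.

Let $T\ge2$, $c_1=qr/66$ and $\varphi(x)=\sqrt{1+x^2}-1$. Consider the model
system with $U_{T-1}=[0,1]$, $U_t=\{0\}$ otherwise, and
\begin{equation}\label{example2}
w_{T-1}=u_{T-1},\qquad g_{T-1}=-c_1u_{T-1}^2,\qquad g_T=\varphi(x),
\end{equation}
all other inputs being zero. Lemma \ref{le-model} applies because
$|\varphi'|\le1$. Take the linear cost
\begin{equation}\label{cost2}
J^1(u)=\frac1\tau\,\E\Big[\sum_{t=0}^{T-1}w_t-(1-qr)\sum_{t=1}^{T-1}X_t-X_T\Big]=\E\sum_{t=1}^TG_t .
\end{equation}
The second equality follows by summing the expectations of the first line of
(\ref{triangular}). The next lemma shows that the Hamiltonian predicts the wrong
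sign for the change of this cost.

\begin{lemma}\label{le-example2}
We have $J^1(0)=0$ and $J^1(u)\ge c_1\E[k_{T-1}u_{T-1}^2]$ for all admissible
$u$. On the other hand, along $\bar u=0$,
\begin{equation}\label{wrong}
H(T-1,0,u,\pi_{T-1})-H(T-1,0,0,\pi_{T-1})=c_1k_{T-1}u^2,\qquad u\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
The control $\bar u=0$ has the state $\bar\lambda=0$. For any control, the
restriction of $(X,G)$ to the times $t\le T-1$ solves (\ref{triangular}) on the
horizon $T-1$, with the terminal value $G_{T-1}$ as its only input. By
(\ref{gamma}) and $G_T\ge0$,
\begin{equation}\label{reduce}
J^1(u)=\E[k_{T-1}G_{T-1}]+\E G_T\ge\E[k_{T-1}G_{T-1}].
\end{equation}
On the event $\{I_{j+1}\cdots I_{T-1}=1\}$ we have $G_j=(qr)^{T-1-j}G_{T-1}$.
Hence (\ref{gamma}) and (\ref{identities}) give $X_{T-1}=-aG_{T-1}$, with a random
factor $a$ satisfying $0\le a\le\tau/(1-\theta^2)\le\frac12$.

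Fix a node at time $T-1$. Let $u$ and $\zeta$ be the values of $u_{T-1}$ and
$G_{T-1}$ there, and let $x$ be the value of $X_T$ when $W_T=e_1$. Then
\[
\zeta=qr\varphi(x)-c_1u^2,\qquad x+\tau\varphi(x)=u-ra\zeta .
\]
Suppose that $\zeta<c_1u^2$. Since $rc_1\le1$ and $0\le u\le1$, we get
$x+\tau\varphi(x)\ge u/2$. As $\tau<1$ and $0\le\varphi(x)\le|x|$, this forces
$x\ge u/4$. Then $\varphi(x)\ge\varphi(u/4)\ge u^2/33$, so
$\zeta\ge(qr/33-c_1)u^2=c_1u^2$, a contradiction. Thus
$G_{T-1}\ge c_1u_{T-1}^2$, and the lower bound follows from (\ref{reduce}).

Since $\varphi(0)=\varphi'(0)=0$, neither $\pi$ nor $H(t,0,\cdot,\pi_t)$ changes
when $\varphi$ is replaced by $0$. After this replacement, $H$ is the sum of a
linear function of $\lambda$ and a function of $u$. By (\ref{lagrange}) and
$S\pi=-H_\lambda$, the cost of $u$ is then
\[
-\int\big[H(0,u,\pi)-H(0,0,\pi)\big]\,d\mu .
\]
By (\ref{gamma}), it also equals $-c_1\E[k_{T-1}u_{T-1}^2]$. Taking $u$ supported
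on a single node gives (\ref{wrong}).
\end{proof}

\begin{theorem}\label{th-global}
(i) There is a constant $C=C(\alpha,L_1,L_2)$ such that, for $N>CR_T$, the
following are equivalent for an admissible control: it minimizes $J_N$; it
satisfies (\ref{vi}) with $H_N$ in place of $H$; it satisfies (\ref{global}). At
most one control has these properties.

(ii) Let $T\ge2$ and $0<N<c_2R_T$, where $c_2=2c_1/(1+r+r^2)$, and consider the
system (\ref{example2}). For $J=J^1$, the control $0$ is the unique minimizer of
$J_N$, but at some node it strictly minimizes $H_N$ over $[0,1]$. For $J=-J^1$,
the control $0$ satisfies (\ref{global}) but does not minimize $J_N$.

Consequently, a penalty depending only on $\alpha$, $q$ and the $L_j$ can make
(\ref{global}) necessary for all systems and all horizons if and only if
$\kappa>h/2$, that is,
\[
\alpha>\frac{1-q}{2\sqrt q}.
\]
The same is true with ``sufficient'' in place of ``necessary''.
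\end{theorem}

\begin{proof}
(i) Along any admissible control, Lemma \ref{le-lp}(ii) gives
$\|\pi\|_\infty\le CR_T$. Hence $|D^2H(t,\lambda,u,\pi_t)|\le CR_T$ for all
$\lambda$ and all $u\in U_t$. Also $\|\xi\|_2\le\alpha^{-1}L_1\|v\|_2$ for every
admissible direction $v$. By (\ref{variations}),
\[
|\delta^2J|\le CR_T\|v\|_2^2 .
\]
For $N>CR_T$, the cost $J_N$ is therefore strictly convex on the admissible
controls, and $H_N$ is concave in $u\in U_t$. The first fact makes the variational
inequality equivalent to optimality and gives uniqueness. The second makes it
equivalent to (\ref{global}).

(ii) Since $R_T\le(1+r+r^2)R_{T-2}$, we have $N<2c_1R_{T-2}$. So there is a node
$\nu$ at time $T-1$ with $c_1k_{T-1}(\nu)>N/2$. For $J=J^1$, Lemma
\ref{le-example2} shows that $0$ is the unique minimizer of $J_N$. At $\nu$,
however,
\[
H_N(u)-H_N(0)=(c_1k_{T-1}-N/2)u^2>0,\qquad0<u\le1 .
\]
For $J=-J^1$, both $\pi$ and $H$ change sign. Thus
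$H_N(u)-H_N(0)=-(c_1k_{T-1}+N/2)u^2$ at time $T-1$, and (\ref{global}) holds. But
the control $u_{T-1}=\mathbf 1_\nu$ satisfies
\[
J_N(u)\le\mu(\nu)\big(N/2-c_1k_{T-1}(\nu)\big)<0=J_N(0).
\]
The last assertions follow because $R_T$ is bounded exactly when $r<1$.
\end{proof}

\begin{remark}
When $\kappa\le h/2$, the uniqueness in (i) also fails for every fixed $N>0$. Take
$w=0$, $g_t=-u_t^3$ and $U_t=[0,1]$ for $1\le t\le T$, with $U_0=\{0\}$ and the
cost (\ref{cost2}). By (\ref{gamma}),
\[
J_N(u)=\E\sum_{t=1}^T\Big(\frac N2u_t^2-k_tu_t^3\Big).
\]
Choose $n$ with $R_n>N/2$, and let $T>n$. At the $d^{T-n}$ terminal nodes whose
last $n$ steps equal $e_1$, we have $k_T\ge R_n$, so both $0$ and $1$ are strict
local minimizers of the summand. At every other node, $0$ is one. Hence $J_N$ has
at least $2^{d^{T-n}}$ strict local minimizers, and all of them satisfy the
variational inequality.
\end{remark}

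\begin{remark}
The thresholds above are sharp for the class in which the bounds $L_j$ are
arbitrary but independent of $T$. We have not determined how they change when the
$L_j$ are required to be smaller than in our examples. Theorem \ref{th-exp}
settles every integer order and identifies the critical exponent, but it leaves
open whether the remainder is always $O(\eps^{\gamma_*})$ when
$n<\gamma_*\le n+1$.
\end{remark}

\end{document}
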